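# Sharp Volume and Diameter Bounds for the Onsager Geometry of Finite-State Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

The Onsager operator of a finite-state Schrödinger bridge defines a Riemannian metric on the simplex of terminal laws. Its coercivity constant can be arbitrarily small, so the metric admits no pointwise upper bound that is uniform in the reference chain. We ask how large the simplex can become in this metric.

For every number of states and every positive source law, we compute the supremum of the volume and of the diameter over all reference chains. Both are finite and explicit. On $N$ states, the volume exceeds the Fisher–Rao volume by a factor of order at most $\Lambda^N/\sqrt N$, where $\Lambda\approx2.326$, and this order is sharp.

A zero-temperature family of kernels approaches the extremal volume if and only if its cost is generic. The geometry then converges to a complex of products of spherical simplices. We deduce a kernel-independent estimate for the relaxation rates of the Onsager flow and show that Ricci curvature has no kernel-independent lower bound when $N\ge3$.

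## 1. Introduction

A Schrödinger bridge (SB) is the entropy projection of a reference Markov process onto the path laws with given endpoint marginals [13]. When the source law is held fixed, the bridges form a family indexed by the terminal law. This paper concerns the global geometry of that family.

Let $S=\{1,\dots,N\}$ with $N\ge2$, and put $n=N-1$. Let $\mu$ be a positive source law and $K=e^Q$ the transition kernel of an irreducible generator $Q$. A terminal potential $g\in\mathbb R^S$ determines
$$
p_g(y|x)=\frac{K(x,y)e^{g(y)}}{\sum_zK(x,z)e^{g(z)}},\qquad m_g(y)=\sum_x\mu(x)p_g(y|x). \tag{1.1}
$$
Benabdallah and Dlala [5] study the Onsager operator $\mathsf K_g=Dm_g$, its Dirichlet form
$$
\mathcal E_g(f)=\langle f,\mathsf K_gf\rangle=\sum_x\mu(x)\operatorname{Var}_{p_g(\cdot|x)}(f), \tag{1.2}
$$
and the Schrödinger Bridge Onsager Flow (SBOF) toward a target $\nu$,
$$
\dot m_t=-\mathsf K_{g_t}\log\frac{m_t}{\nu},\qquad m_t=m_{g_t}. \tag{1.3}
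$$
This is the gradient flow of $\operatorname{KL}(\cdot\|\nu)$ for the metric $\mathsf K_g^{-1}$. Since $m_g$ determines $g$ up to a constant, that metric depends only on $(K,\mu)$. We call it the *Onsager metric*.

The estimates in [5] use compactness, and their constants depend on $K$. At low temperature $\mathsf K_g$ can degenerate in the interior of the simplex, where the metric then blows up. It is natural to ask whether a reference chain can make the geometry arbitrarily large and, if not, which chains make it largest.

Both the volume and the diameter turn out to have exact suprema. Let
$$
V_j=\frac{\pi^{(j+1)/2}}{\Gamma((j+1)/2)},\qquad j\ge0,
$$
be the Fisher–Rao volume of the $j$-dimensional simplex, and define
$$
W(\mu)=\sum_{k\in\mathbb N_0^S,\ |k|=n}\ \prod_{x\in S}\mu(x)^{k_x/2}\,V_{k_x}. \tag{1.4}
$$
We prove that
$$
\sup_Q\operatorname{Vol}(e^Q,\mu)=W(\mu),\qquad
\sup_Q\operatorname{diam}(e^Q,\mu)=\pi\sum_x\sqrt{\mu(x)}. \tag{1.5}
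$$
The first identity is the main result. Each term of (1.4) is the volume of one cell in a zero-temperature limit. The cost determines how the cells are glued together, but every generic cost produces the same list of cells.

The Onsager metric is the infinitesimal form of the divergence between entropic plans with a common source introduced by Amari, Karakida, and Oizumi [1]. It differs from the metric of Sinkhorn divergences [12], which is built from self-transport.

The closest volume estimates we know are those of Dowty [8] and Malajovich [14]. Dowty bounds the Fisher volume of binary logistic models by expanding a determinant and taking square roots term by term. Our proof begins with the same step. Malajovich shows that expected numbers of real zeros are subadditive under products of reproducing kernels. Applied to the rows of $K$, his Theorems 1.3, 1.6, and 3.1 give
$$
\operatorname{Vol}(K,\mu)\le\Big(\sum_x\sqrt{\mu(x)}\Big)^nV_n. \tag{1.6}
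$$
For uniform $\mu$, the factor in (1.6) is $N^{(N-1)/2}$, whereas the sharp factor given by (1.5) is only exponential in $N$. As in [14], we count real zeros of Gaussian systems. The gain comes from an optimal moment inequality for alternating forms, which treats together all equations attached to the same source state.

**Contributions.**

1. We determine the supremum of the diameter and prove a Hölder estimate for the Onsager distance that is uniform in the kernel (Theorem 3.1).
2. We prove $\operatorname{Vol}(K,\mu)<W(\mu)$ for every positive kernel (Theorem 4.3). This controls the product of the relaxation rates of the SBOF (Corollary 4.4).
3. We characterize the zero-temperature families whose volume tends to $W(\mu)$ and identify their measured Gromov–Hausdorff limits (Theorem 5.2). Symmetric generators suffice (Corollary 5.3).
4. We show that Ricci curvature is not bounded below uniformly in the kernel, although relative entropy satisfies a uniform local semiconvexity estimate (Section 6).

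Section 2 introduces the metric. Sections 3 and 4 treat distances and volume, Section 5 the zero-temperature limit, and Section 6 curvature. The longer proofs are in the appendices.

## 2. Finite-State Bridges and the Onsager Metric

### 2.1. Endpoint parametrization

Throughout, $K$ and $\mu$ have strictly positive entries. We do not require $K=e^Q$ unless stated, and rescaling a row of $K$ does not change (1.1). To reserve $\pi$ for the constant, we denote the endpoint coupling by
$$
\gamma_g(x,y)=\mu(x)p_g(y|x).
$$
We fix the gauge $g(N)=0$ and identify potentials with $\mathbb R^n$.

We use the following standard facts; see [5, Sections 2 and 4]. The map $g\mapsto m_g$ is a diffeomorphism from $\mathbb R^n$ onto the interior $\mathcal P_+(S)$ of the simplex $\mathcal P(S)$. The coupling $\gamma_g$ minimizes $\operatorname{KL}(\cdot\|\mu K)$ among couplings of $\mu$ and $m_g$, where $(\mu K)(x,y)=\mu(x)K(x,y)$. Finally, $m_g=\nabla\Psi(g)$ and $\mathsf K_g=\nabla^2\Psi(g)$ for
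$$
\Psi(g)=\sum_x\mu(x)\log\sum_yK(x,y)e^{g(y)}.
$$

### 2.2. Comparison with the Fisher–Rao metric

Write $|\dot p|_F^2=\sum_y\dot p(y)^2/p(y)$ for the Fisher–Rao metric and $d_F$ for its distance. Along a curve of potentials,
$$
\dot\gamma(x,y)=\gamma(x,y)\big(\dot g(y)-\mathbb E_{p_g(\cdot|x)}[\dot g]\big). \tag{2.1}
$$
The squared Onsager speed $|\dot m|_K^2=\langle\dot m,\mathsf K_g^{-1}\dot m\rangle$ therefore satisfies
$$
|\dot m|_K^2=\mathcal E_g(\dot g)=\sum_x\mu(x)|\dot p_g(\cdot|x)|_F^2=\Big\|\frac{d}{ds}\,2\sqrt{\gamma_g}\Big\|_2^2. \tag{2.2}
$$
Thus $m_g\mapsto2\sqrt{\gamma_g}$ embeds the Onsager geometry isometrically in a product of spheres of radii $2\sqrt{\mu(x)}$.

Let $d_K$ and $\operatorname{vol}_K$ be the Riemannian distance and measure, with diameter $\operatorname{diam}(K,\mu)$ and total mass $\operatorname{Vol}(K,\mu)$. The number $d_K(m,m')^2$ is the infimum of the dissipation $\int_0^1\mathcal E_{g_s}(\dot g_s)\,ds$ needed to steer the terminal law from $m$ to $m'$. The volume is the normalizing constant of the Jeffreys prior on the family of bridges.

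By Cauchy–Schwarz, $\dot m(y)^2/m(y)\le\sum_x\dot\gamma(x,y)^2/\gamma(x,y)$. This gives the classical monotonicity of Fisher information, and hence
$$
|\dot m|_F\le|\dot m|_K,\qquad d_F\le d_K,\qquad V_n\le\operatorname{Vol}(K,\mu). \tag{2.3}
$$
Equality holds when the rows of $K$ coincide.

## 3. Uniform Control of Distances

We use the convention $\|p-p'\|_{\rm TV}=\frac12\|p-p'\|_1$.

**Theorem 3.1.** *For all $m,m'\in\mathcal P_+(S)$,*
$$
d_K(m,m')\le\pi\min\Big\{\sum_x\sqrt{\mu(x)},\ \sqrt{N(N-1)\,\|m-m'\|_{\rm TV}}\Big\}. \tag{3.1}
$$
*The completion of $(\mathcal P_+(S),d_K)$ is the closed simplex with its usual topology. Moreover,*
$$
\sup_Q\operatorname{diam}(e^Q,\mu)=\pi\sum_x\sqrt{\mu(x)},
$$
*where $Q$ ranges over irreducible generators.*

*Proof.* Let $p_t=(1-t)p+tp'$ and $\tau=\|p-p'\|_{\rm TV}$. We have $p_t\ge t(p'-p)$ where $p'>p$, and $p_t\ge(1-t)(p-p')$ elsewhere. Hence $|\dot p_t|_F^2\le\tau/(t(1-t))$, so the segment has Fisher–Rao length at most $\pi\sqrt\tau$.

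Write $m=m_g$ and $m'=m_{g'}$, and set $e^{g_s}=(1-s)e^g+se^{g'}$. For each $x$, the law $p_{g_s}(\cdot|x)$ moves monotonically along the segment from $p_g(\cdot|x)$ to $p_{g'}(\cdot|x)$. By (2.2),
$$
d_K(m,m')\le\pi\sum_x\sqrt{\mu(x)\|p_g(\cdot|x)-p_{g'}(\cdot|x)\|_{\rm TV}}
\le\pi\sqrt{N\|\gamma_g-\gamma_{g'}\|_{\rm TV}}. \tag{3.2}
$$
The first inequality gives the first bound in (3.1).

For the second bound, regard $\dot\gamma$ as a flow on the complete bipartite graph of source and terminal states. By (2.1), it is directed toward increasing values of a vertex potential, so it has no directed cycle. Its divergence vanishes at the source vertices. It therefore decomposes into simple paths between terminal vertices, with total weight $\frac12\|\dot m\|_1$ and at most $2(N-1)$ edges each. Thus $\|\dot\gamma\|_1\le(N-1)\|\dot m\|_1$. Integrating along the segment from $m$ to $m'$ and using (3.2) proves (3.1).

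The statement about the completion follows from (2.3) and (3.1). Generators approaching the extremal diameter are constructed in Appendix A. ∎

## 4. The Sharp Volume Inequality

Let $C_x(g)$ be the matrix
$$
\operatorname{Diag}(p_g(\cdot|x))-p_g(\cdot|x)p_g(\cdot|x)^\top
$$
with its last row and column removed. It is positive definite, and (2.2) gives
$$
\operatorname{Vol}(K,\mu)=\int_{\mathbb R^n}\Big(\det\sum_x\mu(x)C_x(g)\Big)^{1/2}dg. \tag{4.1}
$$
We expand the determinant into second moments of Gaussian determinants and compare these with first moments. The first moments can then be integrated exactly.

### 4.1. Expansion of the determinant

For $k\in\mathbb N_0^S$ with $|k|=n$, write $k!=\prod_xk_x!$ and $\mu^k=\prod_x\mu(x)^{k_x}$. Let $\Xi_k$ be an $n\times n$ matrix with independent centered Gaussian rows, of which $k_x$ have covariance $C_x$ for each $x$. Set
$$
D_k=\frac1{k!}\,\mathbb E(\det\Xi_k)^2 .
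$$

A matrix with i.i.d. centered rows of covariance $C$ has expected squared determinant $n!\det C$. Apply this to rows drawn from the mixture $\sum_x\mu(x)\mathcal N(0,C_x)$. Conditioning on the mixture labels gives
$$
\det\sum_x\mu(x)C_x=\sum_{|k|=n}\mu^kD_k. \tag{4.2}
$$

### 4.2. Gaussian moment comparison

Let $\chi_i$ denote the norm of a standard Gaussian vector in $\mathbb R^i$, and put
$$
\kappa_j=\prod_{i=1}^j\mathbb E\chi_i=\frac{2^{j/2}\,\Gamma((j+1)/2)}{\sqrt\pi}=\frac{(2\pi)^{j/2}}{V_j}. \tag{4.3}
$$
Up to normalization, $D_k$ is a mixed discriminant and $\mathbb E|\det\Xi_k|$ is a mixed volume of ellipsoids [11]. Barvinok [4] compared these quantities within an exponential factor. We need the optimal constant for each multiplicity vector $k$.

**Lemma 4.1.** *For arbitrary positive semidefinite matrices $C_x$,*
$$
\sqrt{D_k}\le\frac{\mathbb E|\det\Xi_k|}{\prod_x\kappa_{k_x}}. \tag{4.4}
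$$

*Proof.* Let $\omega$ be an alternating $j$-linear form on $\mathbb R^n$. Denote by $\omega_I$, $|I|=j$, its coefficients in an orthonormal basis, and set $\|\omega\|^2=\sum_I\omega_I^2$. For independent standard Gaussian vectors $\xi_1,\dots,\xi_j$,
$$
\mathbb E\,\omega(\xi_1,\dots,\xi_j)^2=j!\,\|\omega\|^2. \tag{4.5}
$$
In particular, the norm does not depend on the basis. We claim that
$$
\mathbb E|\omega(\xi_1,\dots,\xi_j)|\ge\kappa_j\|\omega\|. \tag{4.6}
$$

The case $j=0$ is trivial. For the induction step, assume $\|\omega\|=1$ and write $\iota_\xi\omega=\omega(\xi,\cdot,\dots,\cdot)$. Choose an orthonormal basis that diagonalizes the quadratic form $\xi\mapsto\|\iota_\xi\omega\|^2$. Its eigenvalues are $\alpha_i=\sum_{I\ni i}\omega_I^2$, so
$$
0\le\alpha_i\le1,\qquad\sum_i\alpha_i=j.
$$
These are the Pauli constraints on fermionic occupation numbers [7]. They define a polytope whose vertices are the $0$–$1$ vectors with $j$ ones. For standard Gaussian $\xi$, the function
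$$
\alpha\longmapsto\mathbb E\Big(\sum_i\alpha_i\,\xi(i)^2\Big)^{1/2}
$$
is concave and equals $\mathbb E\chi_j$ at every vertex. Hence $\mathbb E\|\iota_{\xi_1}\omega\|\ge\mathbb E\chi_j$. Applying the induction hypothesis conditionally on $\xi_1$ proves (4.6).

Now write the rows of type $x$ as $C_x^{1/2}\xi_{x,1},\dots,C_x^{1/2}\xi_{x,k_x}$, and let $\Phi=\det\Xi_k$. With the other blocks fixed, $\Phi$ is an alternating form in block $x$. By (4.5) and (4.6),
$$
\|\Phi\|_{L^2_x}\le b_x\|\Phi\|_{L^1_x},\qquad b_x=\sqrt{k_x!}/\kappa_{k_x},
$$
where the subscript indicates the block being integrated. These inequalities tensorize by the usual application of Minkowski's integral inequality:
$$
\|\Phi\|_{L^2}\le b_1\big\|\|\Phi\|_{L^1_1}\big\|_{L^2_{2,\dots,N}}\le b_1\big\|\|\Phi\|_{L^2_{2,\dots,N}}\big\|_{L^1_1}.
$$
Iterating gives $\|\Phi\|_{L^2}\le(\prod_xb_x)\|\Phi\|_{L^1}$, which is (4.4). ∎

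### 4.3. Integration over potentials

We use the Kac–Rice formula in the following form [2, Theorem 6.2]. Let $F:\mathbb R^n\to\mathbb R^n$ be a Gaussian field with $C^1$ paths. Suppose that each $F(g)$ has a density $q_g$ and that, almost surely, $DF$ is invertible at every zero of $F$. Then
$$
\mathbb E\,\#F^{-1}(0)=\int_{\mathbb R^n}\mathbb E\big[|\det DF(g)|\ \big|\ F(g)=0\big]\,q_g(0)\,dg.
$$

**Lemma 4.2.** *For every positive $K$ and every $k$ with $|k|=n$,*
$$
\int_{\mathbb R^n}\mathbb E|\det\Xi_k(g)|\,dg=(2\pi)^{n/2}.
$$

*Proof.* Choose a list $x_1,\dots,x_n$ in which each $x$ occurs $k_x$ times. For independent standard Gaussian variables $\zeta_{iy}$, define
$$
F_i(g)=\sum_y\zeta_{iy}\sqrt{p_g(y|x_i)},\qquad i=1,\dots,n.
$$
The vector $F(g)$ is standard Gaussian. Since
$$
\partial_{g(z)}\sqrt{p_g(y|x)}=\tfrac12\sqrt{p_g(y|x)}\,\big(\mathbf 1_{y=z}-p_g(z|x)\big),
$$
the gradient $\nabla F_i(g)$ is uncorrelated with $F_i(g)$ and has covariance $\frac14C_{x_i}(g)$. Thus $DF(g)$ is independent of $F(g)$ and has the law of $\frac12\Xi_k(g)$.

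The equation $F(g)=0$ says that $e^{g/2}$ lies in the kernel of the $n\times N$ matrix
$$
B=\big(\zeta_{iy}\sqrt{K(x_i,y)}\big)_{i,y}.
$$
Almost surely, every maximal minor of $B$ is nonzero. Its kernel is then spanned by a vector with no zero coordinate. Changing the signs of columns preserves the law of $B$, so the $2^n$ sign patterns of this vector, taken up to a global sign, are equally likely. Hence $F$ has exactly one zero with probability $2^{-n}$, and none otherwise.

At a zero, $\partial_{g(z)}F_i=\frac12\zeta_{iz}\sqrt{p_g(z|x_i)}$. This matrix is a positive row and column scaling of the first $n$ columns of $B$, so it is invertible. The Kac–Rice formula gives
$$
2^{-n}=(2\pi)^{-n/2}\,2^{-n}\int_{\mathbb R^n}\mathbb E|\det\Xi_k(g)|\,dg. \qquad∎
$$

**Theorem 4.3.** *For every positive kernel $K$ and positive source law $\mu$,*
$$
\operatorname{Vol}(K,\mu)<W(\mu).
$$

*Proof.* Lemmas 4.1 and 4.2, together with (4.3), give $\int\sqrt{D_k}\,dg\le\prod_xV_{k_x}$. By (4.1) and (4.2),
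$$
W(\mu)-\operatorname{Vol}(K,\mu)\ge\int_{\mathbb R^n}\Big[\sum_k\sqrt{\mu^kD_k}-\Big(\sum_k\mu^kD_k\Big)^{1/2}\Big]dg. \tag{4.7}
$$
There are at least two indices $k$, and every $D_k$ is positive. The integrand is therefore strictly positive. ∎

### 4.4. Consequences for relaxation rates

The linearization of (1.3) at $\nu$ is
$$
\dot v=-\mathsf K_{g^\star}\operatorname{Diag}(\nu)^{-1}v,\qquad m_{g^\star}=\nu,\quad\sum_yv(y)=0.
$$
Its decay rates $\lambda_1(\nu),\dots,\lambda_n(\nu)$ are the eigenvalues of the Fisher–Rao metric relative to the Onsager metric. They lie in $(0,1]$, and the ratio of the Onsager volume form to the Fisher–Rao one is $\prod_i\lambda_i^{-1/2}$. Normalized Fisher–Rao volume is the Dirichlet law $\operatorname{Dir}(\frac12,\dots,\frac12)$. For $\nu$ with this law,
$$
\mathbb E\prod_{i=1}^n\lambda_i(\nu)^{-1/2}=\frac{\operatorname{Vol}(K,\mu)}{V_n}. \tag{4.8}
$$

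**Corollary 4.4.** *Let $f(t)=\sum_{j\ge0}V_jt^j$ and*
$$
\Lambda=\frac1{\sqrt{2\pi e}}\min_{t>0}\frac{f(t)}t\approx2.326 .
$$
*The uniform law maximizes $W$, and $\max_\mu W(\mu)/V_n\asymp\Lambda^N/\sqrt N$ with absolute constants. Consequently, there is an absolute constant $C$ such that, for all $K$, $\mu$, and $\delta>0$,*
$$
\mathbb P_{\nu\sim\operatorname{Dir}(1/2,\dots,1/2)}\Big[\big(\lambda_1(\nu)\cdots\lambda_n(\nu)\big)^{1/n}\le\delta\Big]\le C(\Lambda^2\delta)^{n/2}.
$$

The proof is in Appendix B. Since $\Lambda^2<6$, the geometric mean of the rates exceeds $1/6$ outside an exponentially small set of targets, whatever the reference chain.

## 5. Zero-Temperature Limits and Extremal Kernels

We now consider kernels of the form
$$
K_\varepsilon(x,y)=a_\varepsilon(x,y)e^{-c(x,y)/\varepsilon},\qquad a_\varepsilon(x,y)\to a(x,y)\in(0,\infty)\quad\text{as }\varepsilon\downarrow0. \tag{5.1}
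$$
Write $d_\varepsilon$ and $\operatorname{vol}_\varepsilon$ for the corresponding distance and measure. Hausdorff limits of degenerating real toric varieties are described in [15]. Here we need convergence of intrinsic distances and volumes, which Hausdorff convergence does not imply.

### 5.1. The complex of optimal couplings

For $u\in\mathbb R^S$, define a bipartite graph on the source and terminal copies of $S$ by
$$
T_u=\big\{(x,y):\ y\text{ maximizes }u(\cdot)-c(x,\cdot)\big\}.
$$
Call $c$ *generic* if every $T_u$ is a forest. The alternating sum of $c$ around a cycle of $T_u$ vanishes, so all costs outside finitely many hyperplanes are generic.

Let $\mathcal T$ be the set of those graphs $T_u$ that are connected on all $2N$ vertices. For $T\in\mathcal T$, let $\Sigma_T$ be the set of couplings supported in $T$ with first marginal $\mu$. Put $\Sigma_c=\bigcup_{T\in\mathcal T}\Sigma_T$. For a spanning tree $T$, define $k_x(T)=\deg_T(x)-1$ at each source vertex $x$, so that $|k(T)|=n$.

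**Lemma 5.1.** *Every $T_u$ is contained in a member of $\mathcal T$. The set $\Sigma_c$ consists of the couplings with first marginal $\mu$ that are $c$-optimal between their marginals. If $c$ is generic, then the second-marginal map $\Sigma_c\to\mathcal P(S)$ is a homeomorphism, and $T\mapsto k(T)$ is a bijection from $\mathcal T$ onto $\{k\in\mathbb N_0^S:|k|=n\}$.*

The bijection is due to Postnikov [16, Section 12]. Appendix C.1 includes a short proof of the lemma.

For generic $c$, the cell $2\sqrt{\Sigma_T}$ is a product of spherical simplices with dimensions $k_x(T)$ and radii $2\sqrt{\mu(x)}$. Its volume is the term of (1.4) indexed by $k(T)$. Equip $2\sqrt{\Sigma_c}\subset\mathbb R^{S\times S}$ with its intrinsic distance and its $n$-dimensional volume. Transfer them to $\mathcal P(S)$ by Lemma 5.1, and call the results $d_0$ and $\operatorname{vol}_0$. Then
$$
\operatorname{vol}_0(\mathcal P(S))=W(\mu). \tag{5.2}
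$$

### 5.2. Convergence and sharpness

**Theorem 5.2.** *Assume (5.1).*

1. *If $c$ is generic, then $d_\varepsilon\to d_0$ uniformly on $\mathcal P(S)^2$ and $\operatorname{vol}_\varepsilon\to\operatorname{vol}_0$ weakly on $\mathcal P(S)$. In particular, the spaces converge in the measured Gromov–Hausdorff sense, and $\operatorname{Vol}(K_\varepsilon,\mu)\to W(\mu)$.*
2. *If $c$ is not generic, then $\limsup_{\varepsilon\to0}\operatorname{Vol}(K_\varepsilon,\mu)<W(\mu)$.*

The proof is in Appendix C. Each cell is recovered from potentials near one point $u/\varepsilon$. Theorem 3.1 controls the passage between cells, and Theorem 4.3 leaves no volume for the regions between them.

**Corollary 5.3.** *For every positive $\mu$, the supremum of $\operatorname{Vol}(e^Q,\mu)$ over irreducible generators equals $W(\mu)$. It is not attained, and it is unchanged if $Q$ is required to be symmetric.*

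*Proof.* Choose a symmetric cost with $c(x,x)=0$ whose entries $c(x,y)$, $x<y$, lie in $(1,2)$ and are linearly independent over $\mathbb Q$. Define a generator by
$$
Q_\varepsilon(x,y)=e^{-c(x,y)/\varepsilon},\qquad x\ne y. \tag{5.3}
$$
Then $e^{Q_\varepsilon}=I+Q_\varepsilon+O(e^{-2/\varepsilon})$, so (5.1) holds with $a\equiv1$.

For $x\neq y$, no $T_u$ contains both $(x,y)$ and $(y,x)$, because these edges imply $u(y)>u(x)$ and $u(x)>u(y)$, respectively. A cycle in $T_u$ would therefore give a nontrivial integer relation among the entries $c(x,y)$, $x<y$. Hence $c$ is generic, and Theorems 4.3 and 5.2 apply. ∎

## 6. Curvature and a Three-State Illustration

The existence of curvature estimates for the forms $\mathcal E_g$ is raised in [5]. If the estimates are required to be uniform in $K$, the answer depends on the notion of curvature.

### 6.1. Ricci curvature

**Theorem 6.1.** *Let $N\ge3$ and $K_\varepsilon=e^{Q_\varepsilon}$, with $Q_\varepsilon$ as in (5.3). On every neighborhood of $\mu$ in $\mathcal P_+(S)$, the infimum of the Ricci curvature over unit vectors tends to $-\infty$ as $\varepsilon\to0$.*

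*Proof.* Let $T=T_u\in\mathcal T$. Every terminal vertex $y$ has an edge $(x,y)\in T$. The cost satisfies the triangle inequality, so for all $z$,
$$
u(z)-c(y,z)\le u(z)-c(x,z)+c(x,y)\le u(y).
$$
Thus $(y,y)\in T$. The diagonal coupling, whose terminal law is $\mu$, therefore lies in all $\binom{2n}n$ cells. (The same count appears for generic Lipschitz polytopes in [9].) It is a vertex of each cell, and the tangent cone of the cell there is a Euclidean orthant.

Let $B_0(\mu,r)$ be the open $d_0$-ball, and let $\beta_n$ be the volume of the Euclidean unit ball. It follows that
$$
\liminf_{r\to0}\frac{\operatorname{vol}_0B_0(\mu,r)}{\beta_nr^n}\ge2^{-n}\binom{2n}n\ge\frac32. \tag{6.1}
$$

Suppose that, along a sequence $\varepsilon\to0$, Ricci curvature has a fixed lower bound on a fixed neighborhood of $\mu$. By (2.3), small $d_\varepsilon$-balls around $\mu$ are relatively compact in this neighborhood, uniformly in $\varepsilon$. Bishop's comparison theorem [6] bounds their volumes by those of balls in a fixed space of constant curvature, hence by $\beta_nr^n(1+O(r^2))$. By Theorem 5.2 and the portmanteau theorem, this bound passes to $\operatorname{vol}_0B_0(\mu,r)$. This contradicts (6.1). ∎

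### 6.2. Semiconvexity of relative entropy

The next estimate follows from generalized self-concordance of the log-sum-exp function, in the sense of Bach [3]. Write $\operatorname{osc}h=\max h-\min h$.

**Proposition 6.2.** *For all positive $K,\mu,\nu$ and every Onsager geodesic $(m_s)$ in $\mathcal P_+(S)$,*
$$
\frac{d^2}{ds^2}\operatorname{KL}(m_s\|\nu)\ge|\dot m_s|_F^2-\frac12\operatorname{osc}\Big(\log\frac{m_s}\nu\Big)|\dot m_s|_K^2.
$$

*Proof.* The geodesic equation for the Hessian metric of $\Psi$ is $\mathsf K_g\ddot g+\frac12\nabla^3\Psi[\dot g,\dot g]=0$. Differentiating $m=\nabla\Psi(g)$ twice then gives $\ddot m=\frac12\nabla^3\Psi[\dot g,\dot g]$. With $h=\log(m/\nu)$,
$$
\frac{d^2}{ds^2}\operatorname{KL}(m\|\nu)=|\dot m|_F^2+\frac12\sum_x\mu(x)\,\mathbb E_x\big[(h-\mathbb E_xh)(\dot g-\mathbb E_x\dot g)^2\big],
$$
where $\mathbb E_x$ is expectation under $p_g(\cdot|x)$. The claim follows from $|h-\mathbb E_xh|\le\operatorname{osc}h$ and (1.2). ∎

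### 6.3. Three states

For $N=3$, formula (1.4) reads
$$
W(\mu)=2\pi+\pi^2\sum_{x<x'}\sqrt{\mu(x)\mu(x')}.
$$
Every generic limit consists of three spherical octants of radii $2\sqrt{\mu(x)}$ and three flat rectangles with sides $\pi\sqrt{\mu(x)}$ and $\pi\sqrt{\mu(x')}$. On an octant, one source splits its mass among all three terminal states. On a rectangle, two sources each split their mass between two states.

The octants together have the Fisher–Rao area $2\pi$, and the rectangles account for the excess. For the generators (5.3), all six cells meet at $m=\mu$ and form a cone of angle $3\pi$.

## 7. Conclusion and Perspectives

The source law alone determines how large the Onsager geometry can be. The extremal volume is approached at zero temperature by every generic cost, even though Ricci curvature may diverge along the way.

We leave three questions open. First, does generic zero temperature also maximize $\int(\det\sum_x\mu(x)C_x)^s\,dg$ for every $s\in(0,1)$? Our Gaussian argument treats only $s=\frac12$. Second, for a fixed sparse generator, the short-time cost is a graph distance and is usually not generic. It would be useful to express the resulting volume deficit in terms of the graph and its rates. Third, SBOF trajectories need not be geodesics, and Theorem 3.1 does not bound their length.

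## Appendix A. Sharpness of the Diameter Bound

We construct a chain for which the sources can transfer their mass to state $N$ only one at a time.

Fix $\theta\in(0,1/8)$. Put $\eta=\theta^N$, $q_1=0$, and $q_x=\theta^{N-x}$ for $x\ge2$. The stochastic matrix
$$
\Pi(x,\cdot)=(1-q_x)\delta_1+q_x\delta_N
$$
satisfies $\Pi^2=\Pi$. Let $U$ have all entries equal to $1/N$, and for $R>0$ set
$$
Q=R(\Pi-I)+\eta(U-I).
$$
This generator is irreducible. Conditioning on the last jump governed by $U$ gives
$$
K=e^Q=e^{-\eta}\big(e^{-R}I+(1-e^{-R})\Pi\big)+\mathbf 1v^\top,
\qquad \frac\eta N\int_0^1e^{-(\eta+R)s}ds\le v(y)\le\eta .
$$

Choose $R$ so large that $e^{-R}\le\min_yv(y)$. Then $e^{-\eta}(1-e^{-R})\ge\frac12$. For $x,z<N$ we also have $\Pi(x+1,z)\le\Pi(x,z)$, and hence
$$
K(x+1,z)\le2K(x,z),\qquad K(x,N)\le2\theta^{N-x},\qquad K(x+1,N)\ge\tfrac12\theta^{N-x-1}.
$$
The odds $o_x=p_g(N|x)/(1-p_g(N|x))$ therefore satisfy $o_{x+1}\ge Lo_x$ for every $g$, where $L=1/(8\theta)$. In particular, at most one of them lies in $J=(L^{-1/2},L^{1/2})$.

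Choose one potential for which all odds lie below $J$ and another for which all lie above it. Along any curve joining them, every $o_x$ crosses $J$, and different sources occupy $J$ at disjoint times. Merging the states $1,\dots,N-1$ and applying Cauchy–Schwarz gives
$$
|\dot p_g(\cdot|x)|_F\ge\Big|\frac d{ds}\,2\arctan\sqrt{o_x}\Big|.
$$
By (2.2), the curve has length at least
$$
\big(\pi-4\arctan L^{-1/4}\big)\sum_x\sqrt{\mu(x)}.
$$
Letting $\theta\to0$ completes the proof of Theorem 3.1. ∎

## Appendix B. Growth of the Extremal Volume

We prove Corollary 4.4. Let $(\rho_x)$ be independent Rayleigh variables, with density $re^{-r^2/2}$ on $(0,\infty)$. The duplication formula gives $V_j=(2\pi)^{j/2}\mathbb E\rho_1^j/j!$. Therefore
$$
W(\mu)=\frac{(2\pi)^{n/2}}{n!}\,\mathbb E\Big(\sum_x\sqrt{\mu(x)}\,\rho_x\Big)^n.
$$

Such sums are known to be stochastically largest for equal weights [17], and we recall the argument. Write $(\rho_1,\rho_2)=r(\cos\vartheta,\sin\vartheta)$. The angle is independent of $r$ and has density $\sin2\vartheta$ on $[0,\pi/2]$. For the appropriate $\alpha\in[0,\pi/2]$,
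$$
\sqrt{\mu(1)}\rho_1+\sqrt{\mu(2)}\rho_2=\sqrt{\mu(1)+\mu(2)}\;r\cos(\vartheta-\alpha).
$$
The angular density is symmetric and unimodal about $\pi/4$, so $\mathbb P(|\vartheta-\alpha|\le t)$ is largest at $\alpha=\pi/4$ for every $t$. Averaging two weights therefore cannot decrease $W$. Repeatedly averaging the largest and smallest weights leads to the uniform law, and so
$$
\max_\mu W(\mu)=N^{-n/2}\,[t^n]f(t)^N .
$$

Let $t_*$ minimize $f(t)/t$. Since $t_*f'(t_*)=f(t_*)$, the law $\mathbb P(X=j)=V_jt_*^j/f(t_*)$ has mean one. It has finite variance and full support on $\mathbb N_0$. For independent copies $X_i$, the lattice local limit theorem [10] gives
$$
[t^n]f^N=\frac{f(t_*)^N}{t_*^n}\,\mathbb P(X_1+\dots+X_N=N-1)\asymp\frac{(f(t_*)/t_*)^N}{\sqrt N}.
$$
Stirling's formula gives $N^{n/2}V_n\asymp(2\pi e)^{N/2}$, which proves the asymptotic statement. The probability bound follows from (4.8), Theorem 4.3, and Markov's inequality. ∎

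## Appendix C. Convergence at Zero Temperature

We root every spanning tree at the terminal vertex $N$. A terminal vertex $y\ne N$ then has a source parent $x(y)$ and a terminal grandparent $z(y)$. Each source vertex $x$ has $k_x(T)$ children.

### C.1. Proof of Lemma 5.1

Every source vertex has an edge in $T_u$. If $T_u$ is disconnected, choose a component containing a source vertex. There is a terminal vertex outside it. Lower $u$ uniformly on the terminal vertices of the component until one of its sources gains an edge to an outside terminal. All existing edges are preserved, and the number of components decreases. Repeating this step produces a connected graph.

By linear programming duality, any coupling supported in some $T_u$ is optimal. Conversely, for each $m\in\mathcal P(S)$, a single $T_u$ supports all optimal couplings of $\mu$ and $m$. This identifies $\Sigma_c$.

Now let $c$ be generic. A forest supports at most one coupling with given marginals. The marginal map on $\Sigma_c$ is thus a continuous bijection between compact spaces, hence a homeomorphism.

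On $\Sigma_T$, use the coordinates $t_y=\gamma(x(y),y)$, $y\neq N$. They range over a product of simplices with Lebesgue volume $\mu^{k(T)}/k(T)!$. Moreover,
$$
m(y)=t_y+\sum_{x\text{ child of }y}\Big(\mu(x)-\sum_{y'\text{ child of }x}t_{y'}\Big),\qquad y\ne N.
$$
This affine map is triangular with determinant one. The images of the cells cover the simplex and have disjoint interiors, so
$$
\sum_{T\in\mathcal T}\frac{\mu^{k(T)}}{k(T)!}=\frac1{n!}=\sum_{|k|=n}\frac{\mu^k}{k!}.
$$
The set $\mathcal T$ does not depend on $\mu$, and both sums are homogeneous polynomials of degree $n$ in $\mu$. Comparing coefficients proves the bijection. ∎

### C.2. Limiting charts

Let $T=T_u\in\mathcal T$, with $u(N)=0$. For $h\in\mathbb R^n$, with $h(N)=0$, set
$$
\gamma_h^T(x,y)=\mu(x)\frac{\mathbf 1_T(x,y)a(x,y)e^{h(y)}}{\sum_z\mathbf 1_T(x,z)a(x,z)e^{h(z)}}.
$$
After rescaling its rows, the matrix $K_\varepsilon(x,y)e^{u(y)/\varepsilon}$ converges to $a\mathbf 1_T$. Writing $\gamma^\varepsilon$ for the couplings associated with $K_\varepsilon$, we obtain
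$$
2\sqrt{\gamma^\varepsilon_{u/\varepsilon+h}}\longrightarrow2\sqrt{\gamma_h^T}\quad\text{in }C^1_{\rm loc}(\mathbb R^n). \tag{C.1}
$$

If $T$ is a tree, the quantities $\log\big(\gamma(x(y),y)/\gamma(x(y),z(y))\big)$, $y\ne N$, are global coordinates on the relative interior of $\Sigma_T$. At $\gamma_h^T$ they equal $h(y)-h(z(y))$ plus constants. Hence $h\mapsto\gamma_h^T$ is a diffeomorphism onto that relative interior.

### C.3. Convergence of volume

Let $c$ be generic, let $\varphi\ge0$ be continuous on $\mathcal P(S)$, and let $H\subset\mathbb R^n$ be a closed ball centered at the origin. For small $\varepsilon$, the sets $u/\varepsilon+H$ associated with distinct trees of $\mathcal T$ are disjoint. Restrict the volume integral to these sets, apply (2.2) and (C.1), and then let $H$ increase to $\mathbb R^n$. This gives
$$
\liminf_{\varepsilon\to0}\int\varphi\,d\operatorname{vol}_\varepsilon\ge\int\varphi\,d\operatorname{vol}_0. \tag{C.2}
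$$
Taking $\varphi=1$ and using (5.2) and Theorem 4.3 shows that the total masses converge. Applying (C.2) also to $\|\varphi\|_\infty-\varphi$ proves weak convergence.

### C.4. Convergence of distances

Let $c$ be generic, and identify $\mathcal P(S)$ with $2\sqrt{\Sigma_c}$. Denote by $d_*$ the geodesic distance of the ambient product of spheres.

*Upper bound.* Suppose first that $m,m'$ lie in the relative interior of one cell. The minimizing ambient geodesic between them stays in that relative interior. By (C.1), it is approximated by curves whose Onsager lengths tend to $d_*(m,m')$ and whose endpoint marginals tend to $m$ and $m'$. The uniform estimate (3.1) then gives
$$
\limsup_{\varepsilon\to0}d_\varepsilon(m,m')\le d_*(m,m'). \tag{C.3}
$$
Using (3.1) again extends (C.3) to the closed cell.

Now let $\sigma:[0,1]\to2\sqrt{\Sigma_c}$ be a curve joining arbitrary $m,m'$. Set $t_0=0$. Given $t_i<1$, let $t_{i+1}$ be the last time at which $\sigma$ lies in a cell containing $\sigma(t_i)$. The union of those cells is a closed neighborhood of $\sigma(t_i)$ in the complex, so $t_{i+1}>t_i$. None of them is visited after $t_{i+1}$, so the procedure reaches $1$ in finitely many steps. By (C.3),
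$$
\limsup_{\varepsilon\to0}d_\varepsilon(m,m')\le\sum_id_*(\sigma(t_i),\sigma(t_{i+1}))\le\operatorname{length}(\sigma).
$$
Thus $\limsup d_\varepsilon\le d_0$.

*Lower bound.* Take a sequence realizing $\liminf d_\varepsilon(m,m')$. Along it, choose curves in $\mathcal P_+(S)$ with endpoints tending to $m,m'$ and lengths $d_\varepsilon(m,m')+o(1)$. Embed them by (2.2) and parametrize them at constant speed. Their lengths are bounded by Theorem 3.1, so a subsequence converges uniformly.

Each coupling $\gamma_g^\varepsilon$ minimizes, for its marginals, the functional
$$
\varepsilon\operatorname{KL}(\gamma\|\mu K_\varepsilon)=\langle c,\gamma\rangle+O(\varepsilon),
$$
where the error is uniform in $\gamma$. The optimal transport cost is continuous in the marginals. Every limit of such couplings is therefore optimal, and the limiting curve lies in $2\sqrt{\Sigma_c}$. It joins $m$ to $m'$, so lower semicontinuity of length gives $d_0\le\liminf d_\varepsilon$.

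The functions $d_\varepsilon$ are equicontinuous by (3.1). Their pointwise convergence is thus uniform, which proves part 1 of Theorem 5.2.

### C.5. Nongeneric costs

If $c$ is not generic, Lemma 5.1 provides a connected graph $T=T_u$ containing a cycle. Choose consecutive edges $(x,y)$ and $(x',y)$ of this cycle. Extend the cycle with $(x,y)$ removed to a spanning tree $T_1\subset T$. Replacing $(x',y)$ by $(x,y)$ gives a spanning tree $T_2\subset T$ with $k(T_2)\ne k(T_1)$.

By (C.1), the matrices $C_w(u/\varepsilon+h)$, $w\in S$, converge locally uniformly in $h$. The range of the limit contains $e_z-e_{z'}$ whenever $z,z'$ are neighbors of the source $w$ in $T$, with the convention $e_N=0$.

For either tree $T_i$, the vectors $e_y-e_{z(y)}$, $y\ne N$, form a basis of $\mathbb R^n$. Assigning each vector to the source $x(y)$ gives exactly $k_w(T_i)$ vectors to source $w$, all in the range of its limiting covariance. The support of the limiting Gaussian matrix $\Xi_{k(T_i)}$ thus contains an invertible matrix. Hence both $D_{k(T_1)}(u/\varepsilon+h)$ and $D_{k(T_2)}(u/\varepsilon+h)$ have strictly positive limits.

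It follows that the integrand in (4.7), evaluated at $u/\varepsilon+h$, converges uniformly for $h\in[0,1]^n$ to a strictly positive continuous function. It is nonnegative elsewhere, so
$$
\liminf_{\varepsilon\to0}\big(W(\mu)-\operatorname{Vol}(K_\varepsilon,\mu)\big)>0.
$$
This proves part 2 of Theorem 5.2. ∎
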